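# LIMITS TO CONFIDENCE BANDS FROM LENGTH BIASED DATA WHEN THE RESPONSE HAS A NORMAL MEASUREMENT ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for a regression curve can be built from length biased data, at nearly the usual rate, when the response is bounded below by a constant $C>0$. We show that no polynomial rate survives if the response is recorded with a normal error of fixed, known variance $\sigma^2$. For Hölder regression curves and design densities bounded away from zero and infinity, we determine the minimax width of honest bands up to powers of $\log n$, uniformly for bounded $\sigma$. If the response has no upper bound and $\sigma$ is fixed, the width is
$$\exp\{-(\kappa+o(1))(C/\sigma)^{1/2}(\log n)^{3/4}\},$$
where $\kappa\in[1,1.12)$ is an absolute constant defined by an obstacle problem. For such responses we also find a sharp threshold for $\sigma$, of order $C/\sqrt{\log n}$, below which the usual rate is kept. For responses in a bounded interval and fixed $\sigma$, the exponent has order $\log n/\log\log n$, with an explicit constant.

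*Key words and phrases:* Confidence bands, length-biased data, measurement error, minimax lower bound, obstacle problem.

## 1. Introduction

In length biased sampling, a unit is selected with probability proportional to its response. The usual remedy is to weight each observation by the reciprocal of that response. Cristóbal and Alcalá (2000) and Wu (2000) developed local polynomial regression along these lines. Cristóbal, Ojeda and Alcalá (2004), hereafter COA, then obtained asymptotic confidence bands for a twice differentiable regression curve, with widths that shrink almost as fast as $n^{-2/5}$. They assume that the response exceeds a constant $C>0$, and they need no upper bound on it.

These methods take the response to be recorded exactly. In ordinary regression this hardly matters, since an independent centred error in the response is absorbed by the residual. Under length bias, selection acts on the true size, while the weight must be computed from the recorded one. We ask how far the results of COA can be extended in this direction, by any method, when the recording error is normal.

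The problem is related to the estimation of a linear functional of a mixing distribution, here the mean of $1/y$. An unbiased estimator of the reciprocal of a positive normal mean exists, but has infinite variance (Voinov (1985), Andrews and Armstrong (2017)). Stefanski (1989) explains the role of entire functions in such questions. Greenshtein and Itskov (2013) apply deconvolution to inverse probability weighting, and Calmon *et al.* (2025) give unbiased reciprocals under Laplace errors.

Rates for linear functionals in deconvolution are given by Butucea and Comte (2009) and Pensky (2017). With normal errors, an integrand whose Fourier transform decays like $\exp(-c|\omega|^b)$, $0<b<2$, gives a rate $\exp\{-c'(\log n)^{b/2}\}$, up to logarithmic factors. No extension of $1/y$ is analytic on the whole line, so this route only allows $b<1$, and the corresponding lower bounds do not respect a support constraint. Chen, Gu and Kwon (2025) exclude polynomial rates for non-analytic integrands, whereas $1/y$ is analytic on the support of the response. Finally, Donoho and Liu (1991) and Polyanskiy and Wu (2019) reduce general linear problems to a modulus of continuity, which the latter authors evaluate in several discrete models by complex analysis. We use their duality argument. Our contribution is to solve the resulting extremal problem for reciprocal weights and normal errors, and to carry the solution over to regression. We know of no earlier determination of the rate, even without covariates.

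Let $(X,Y)$ have density $f_{XY}$, with $X\in[0,1]$. Write $f_X$ for the density of $X$, $m(x)=\boldsymbol E[Y\mid X=x]$ and $\mu_Y=\boldsymbol E[Y]$. Pairs $(x_i,y_i)$, $i=1,\dots,n$, are drawn independently from
$$f^w_{XY}(x,y)=\frac{y f_{XY}(x,y)}{\mu_Y}. \tag{1.1}$$
We observe only $x_i$ and
$$y_i^*=y_i+\sigma\xi_i, \tag{1.2}$$
where the $\xi_i$ are independent standard normal variables, independent of the pairs. Fix $C,\beta,\sigma_0>0$ and $B>\max(1,C)$. We use the following conditions.

B1. $Y\in S$ almost surely, where $S=[C,\infty)$ or $S=[C,D]$ with $D>C$.

B2. $1/B\le f_X\le B$ on $[0,1]$.

B3. With $p=\lceil\beta\rceil-1$, the derivatives of $m$ of orders $0,\dots,p$ are bounded by $B$, and $|m^{(p)}(x)-m^{(p)}(x')|\le B|x-x'|^{\beta-p}$.

B4. $\sigma\in(0,\sigma_0]$ is known. It may depend on $n$.

The setting of COA corresponds to $S=[C,\infty)$, $\beta=2$ and $\sigma=0$. Their conditions A3–A5 also require smoothness of $f_X$, and smoothness and two-sided positive bounds for $G(x)=\boldsymbol E^w[(1-m(x)/Y)^2\mid X=x]$, where $\boldsymbol E^w$ refers to (1.1). Our upper bounds do not need these extra conditions. All the laws used in our lower bounds satisfy them.

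Let $\mathcal P$ be the class of laws satisfying B1–B3, and fix $\alpha\in(0,1/2)$. A band $[\underline m,\overline m]$ is *honest* if, under every law in $\mathcal P$, it contains the whole curve $m$ with probability at least $1-\alpha$. With $\|\cdot\|$ the supremum norm on $[0,1]$, our goal is to evaluate
$$W_n(\sigma)=\inf_{\text{honest bands}}\ \sup_{\mathcal P}\ \boldsymbol E\|\overline m-\underline m\|. \tag{1.3}$$

Section 2 describes the estimator and expresses $W_n(\sigma)$ through an obstacle problem. Section 3 evaluates this expression for fixed and for vanishing $\sigma$. Section 4 discusses the scope of the results. The proofs are in the Appendix.

## 2. Compensation with noisy responses and the minimax width

The responses enter the normal equations of the COA estimator only through the factors $1/y_i$. We replace these by $\psi(y_i^*)$ for a suitable function $\psi$.

Divide $[0,1]$ into $J$ cells of length $h=1/J$. On a cell $I$ with left endpoint $x_I$, let $\mathbf r(x)$ be the vector with entries $((x-x_I)/h)^j$, $j=0,\dots,p$. For $x\in I$, put
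$$\hat m(x)=\mathbf r(x)^{\top}\hat A_I^{-1}\hat b_I,\qquad
\hat A_I=\frac1{nh}\sum_{x_i\in I}\psi(y_i^*)\mathbf r(x_i)\mathbf r(x_i)^{\top},\qquad
\hat b_I=\frac1{nh}\sum_{x_i\in I}\mathbf r(x_i). \tag{2.1}$$
We clip $\hat m$ to $[C,B]$, and set it equal to $C$ on cells where $\hat A_I$ is singular.

Write $\boldsymbol E_y\psi=\boldsymbol E\psi(y+\sigma\xi)$, with $\xi$ standard normal. We want $g(y)=\boldsymbol E_y\psi$ to be close to $1/y$ on $S$, while $\boldsymbol E_y\psi^2$ stays moderate. These aims conflict. The function $g$ extends to an entire function whose growth is limited by the second moment of $\psi$. Yet $1-zg(z)$ must be small on $S$ and equal to one at the origin.

To measure this conflict, let $d(z)$ be the distance from $z\in\mathbb C$ to $S$. For $L\ge0$, call a subharmonic function $u$ on $\mathbb C$ *admissible* for $(L,\sigma)$ if
$$u\le0\ \text{ on } S,\qquad u(z)\le\frac L2+\frac{d(z)^2}{2\sigma^2}\ \text{ on }\mathbb C. \tag{2.2}$$
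Here $L$ plays the role of $\log(nh)$. Define
$$U(L,\sigma)=\sup\{u(0):u\text{ admissible}\},\qquad \Phi(L,\sigma)=\min\{U(L,\sigma),L/2\}.$$
The function $U$ is finite, nonnegative and nondecreasing in $L$. Taking convex combinations in (2.2) shows that it is concave in $L$. Hence $\Phi$ is continuous and nondecreasing in $L$, and the equation
$$\gamma_n=\Phi(L_n,\sigma),\qquad L_n=\log n-\gamma_n/\beta, \tag{2.3}$$
has a unique solution. With $\rho_0=\beta/(2\beta+1)$, it satisfies $0\le\gamma_n\le\rho_0\log n$ and $2\rho_0\log n\le L_n\le\log n$.

**THEOREM 2.1.** *Under conditions* B1–B4 *there are constants $K$ and $n_0$, depending only on $S,\beta,B,\alpha,\sigma_0$, such that*
$$\frac{e^{-\gamma_n}}{K\log n}\le W_n(\sigma)\le K(\log n)^9e^{-\gamma_n}$$
*for all $n\ge n_0$ and $0<\sigma\le\sigma_0$. The upper bound is attained by a band of constant width centred at an estimator* (2.1). *The lower bound remains true when $\mathcal P$ is restricted to laws satisfying conditions* A3–A5 *of COA.*

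The results of COA concern a fixed law, while a minimax bound may use laws that change with $n$. The obstruction is present at a fixed law as well.

**THEOREM 2.2.** *Fix $\sigma>0$ and $x_0\in[0,1]$. For every sequence of estimators $\hat m_n$ there is a law in $\mathcal P$, with $X$ uniform and independent of $Y$, such that*
$$\limsup_{n\to\infty}\boldsymbol P\left\{|\hat m_n(x_0)-m(x_0)|>\frac{e^{-\Phi(\log n,\sigma)}}{(\log n)^2}\right\}\ge\frac12 .$$

This theorem applies in particular to the midpoint of a band. If the asymptotic coverage exceeds $1/2$ at every such law, then at one of them the width cannot stay below the displayed bound with probability tending to one.

## 3. Evaluation of the width

When $S$ is a half-line, all the parameters can be scaled out of (2.2). Let $d_0(\zeta)$ be the distance from $\zeta$ to $[0,\infty)$. Let $\mathcal V$ be the family of subharmonic functions $v$ on $\mathbb C$ with $v\le0$ on $[0,\infty)$ and $v\le(1+d_0^2)/2$ everywhere. Put
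$$V(t)=\sup_{v\in\mathcal V}v(-t),\qquad t\ge0.$$
The substitution $u(z)=Lv((z-C)/(\sigma\sqrt L))$ gives
$$U(L,\sigma)=L\,V\!\left(\frac{C}{\sigma\sqrt L}\right)\qquad\text{for }S=[C,\infty). \tag{3.1}$$
Proposition A.2 shows that $V$ is continuous and strictly increasing, and that the relations
$$\kappa=\lim_{t\downarrow0}\frac{V(t)}{\sqrt t},\qquad V(t_*)=\frac12$$
define two absolute constants with
$$1\le\kappa<1.12,\qquad 0.257<t_*<0.293. \tag{3.2}$$

**THEOREM 3.1.** *Assume* B1–B4, *with $\sigma$ fixed.*

(a) *If $S=[C,\infty)$ and $a=\kappa\sqrt{C/\sigma}$, then*
$$\log\frac1{W_n(\sigma)}=a(\log n)^{3/4}-\frac{3a^2}{4\beta}(\log n)^{1/2}+O\big((\log n)^{1/4}\big).$$

(b) *If $S=[C,D]$, then*
$$\log\frac1{W_n(\sigma)}\sim\log\left(\frac{\sqrt D+\sqrt C}{\sqrt D-\sqrt C}\right)\frac{\log n}{\log\log n}.$$

*In both cases $\Phi(\log n,\sigma)\sim\log(1/W_n(\sigma))$.*

Thus an arbitrarily small fixed normal error rules out every polynomial rate, even for bounded responses. By Theorem 2.2, giving up uniformity over $\mathcal P$ does not help. In case (a), the bound $C$ enters the leading term of the exponent, while the smoothness of the curve appears only in the second term.

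The next result shows how small the error must be for the usual rate to return.

**THEOREM 3.2.** *Assume* B1–B4 *with $S=[C,\infty)$, and let $C/(\sigma_n\sqrt{\log n})\to t\in[0,\infty]$. Then $W_n(\sigma_n)=n^{-\rho+o(1)}$, where $\rho$ is the unique solution in $[0,\rho_0]$ of*
$$\rho=\left(1-\frac\rho\beta\right)\min\left\{\frac12,\ V\!\left(\frac{t}{\sqrt{1-\rho/\beta}}\right)\right\}, \tag{3.3}$$
*with $V(\infty)=\infty$. We have $\rho>0$ if and only if $t>0$, and $\rho=\rho_0$ if and only if $t\ge t_*\sqrt{2\rho_0}$. If $t>t_*\sqrt{2\rho_0}$, then*
$$W_n(\sigma_n)=O\big((\log n/n)^{\rho_0}\big).$$

For $\beta=2$, the bounds (3.2) give a concrete statement. Honest bands of width $O((\log n/n)^{2/5})$ exist when $\sigma_n\le3.8\,C/\sqrt{\log n}$. When $\sigma_n\ge4.4\,C/\sqrt{\log n}$, the minimax width is larger than this by a positive power of $n$.

## 4. Scope of the results

The loss depends on the error law. Under Laplace errors with scale $b$, let $g$ be a smooth extension of $1/y$ from $S$ with $g$ and $g''$ bounded. Then $\psi=g-b^2g''$ is bounded and unbiased for $1/y$ on $S$; see Calmon *et al.* (2025). Proposition A.4 below does not use normality, so it gives honest bands of width $O((\log n/n)^{\rho_0})$ for every fixed $b$.

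For normal errors, our optimal weights come from an existence theorem. Remark A.1 gives explicit weights that attain the leading term of Theorem 3.1(a) with $\kappa$ replaced by $1$. We have not determined the exact power of $\log n$ in Theorem 2.1, nor closed forms for $\kappa$ and $t_*$. The upper bounds require $\sigma$ and the parameters of $\mathcal P$ to be known. As in COA, no smoothness in $y$ is assumed for $f_{XY}$.

## Appendix

Below, $K$ denotes a constant that may change from line to line and depends only on $S,\beta,B,\alpha,\sigma_0$. "Large $L$" means beyond a threshold with the same dependence. We write $\Delta(z,r)$ for a closed disc, $dA$ for area measure and $\phi$ for the $N(0,\sigma^2)$ density. Standard facts on subharmonic functions can be found in Ransford (1995).

### A.1 *Preliminary results on the obstacle problem*

The first proposition is the classical harmonic measure estimate for a slit disc.

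**PROPOSITION A.1.** *Let $u$ be subharmonic on $\mathbb C$. Suppose that $u\le M$ on $\Delta(z_0,R)$, where $M\ge0$, and that $u\le0$ on a closed radius of this disc. Then, on the disc,*
$$u(z)\le\frac{4M}{\pi}\arctan\sqrt{|z-z_0|/R}.$$

PROOF OF PROPOSITION A.1. We may take $z_0=0$, $R=1$ and the radius $[0,1]$. On the slit disc choose $\sqrt z$ in the upper half-plane, and put
$$\omega(z)=\frac2\pi\arg\frac{1+\sqrt z}{1-\sqrt z}=\frac2\pi\arctan\frac{2\,\mathrm{Im}\sqrt z}{1-|z|}.$$
This function is harmonic and nonnegative, and tends to $1$ at every point of the circle other than $1$. The maximum principle gives $u\le M\omega$, and $\omega(z)\le(4/\pi)\arctan\sqrt{|z|}$. □

**PROPOSITION A.2.** *The function $V$ is continuous and strictly increasing from $V(0)=0$ to infinity. For $0\le t\le3^{-1/2}$,*
$$\sqrt{t-t^2/2}\le V(t)\le\frac8{3\pi}\arctan\sqrt{\sqrt3\,t}. \tag{A.1}$$
*Moreover, $V(t)=\kappa\sqrt t+O(t^{3/2})$ as $t\downarrow0$ for a constant $\kappa$, and* (3.2) *holds.*

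PROOF OF PROPOSITION A.2. Apply Proposition A.1, with $M=2/3$ and $R=3^{-1/2}$, to discs centred on $[0,\infty)$. For all $v\in\mathcal V$ we obtain
$$v(\zeta)\le\frac8{3\pi}\arctan\sqrt{\sqrt3\,d_0(\zeta)}\qquad\text{when }d_0(\zeta)\le3^{-1/2}. \tag{A.2}$$
This proves the upper bound in (A.1).

For the lower bound, let $v_1(\zeta)=|\mathrm{Im}\sqrt{\zeta(\zeta+2)/2}|$. It is subharmonic because $|\mathrm{Im}\sqrt w|$ is, and it vanishes on $[0,\infty)$. For $\zeta=x+iy$ and any $\lambda>0$, the inequality $2|\zeta||\zeta+2|\le\lambda|\zeta|^2+|\zeta+2|^2/\lambda$ gives
$$4v_1(\zeta)^2=|\zeta(\zeta+2)|-\mathrm{Re}\{\zeta(\zeta+2)\}\le\frac{(\lambda x-x-2)^2+(\lambda+1)^2y^2}{2\lambda}.$$
If $x>1$, the choice $\lambda=1+2/x$ bounds this by $8y^2/3$. If $x\le1$, choose $\lambda=3$ and use $\frac23(1-x)^2\le\frac89+\frac83\min(x,0)^2$. In both cases
$$4v_1^2\le\tfrac89+\tfrac83d_0^2=(1+d_0^2)^2-(d_0^2-\tfrac13)^2.$$
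Thus $v_1\in\mathcal V$, and $v_1(-t)=\sqrt{t-t^2/2}$.

The function $d_0^2$ is convex, hence subharmonic. If $v\in\mathcal V$ and $\lambda>1$, it follows that $v(\zeta/\lambda)+\frac12(1-\lambda^{-2})d_0(\zeta)^2$ belongs to $\mathcal V$. Therefore $V(t)-t^2/2$ is nondecreasing, and $V$ is strictly increasing and unbounded. Continuity for $t>0$ follows from (3.1) and the concavity of $U$. Continuity at zero follows from (A.1).

By (A.2), every $v\in\mathcal V$ is less than $1/2$ on $\Delta(0,1/4)$. Hence $\mathcal V$ is closed under Poisson modification in closed discs contained in $\Omega=\{|\zeta|<1/4\}\setminus[0,\infty)$. It is also closed under maxima and contains zero. By Perron's theorem, its upper envelope $\bar v\ge0$ is harmonic in $\Omega$. By (A.2), $\bar v$ tends to zero at the slit.

The function $w\mapsto\bar v(w^2)$ on the upper half of $\{|w|<1/2\}$ therefore extends harmonically by odd reflection. So it has an expansion $\sum_{j\ge1}c_j\,\mathrm{Im}\,w^j$. Setting $w=i\sqrt t$ gives $V(t)=c_1\sqrt t+O(t^{3/2})$. Finally, (A.1) yields
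$$1\le\kappa\le\frac{8\cdot3^{1/4}}{3\pi},\qquad\frac{\tan^2(3\pi/16)}{\sqrt3}\le t_*\le1-\frac1{\sqrt2},$$
which implies (3.2). □

### A.2 *Construction of the weights and the bands*

We use the following special case of the extension theorem of Ohsawa and Takegoshi (1987). *There is an absolute constant $K_0$ such that, for every subharmonic $\varphi$ on $\mathbb C$ with $\varphi(0)>-\infty$, some entire function $F$ satisfies*
$$F(0)=1,\qquad\int_{\mathbb C}\frac{|F|^2e^{-\varphi}}{(1+|z|^2)^2}\,dA\le K_0e^{-\varphi(0)}.$$
Its use to approximate a subharmonic function by the logarithm of a holomorphic one follows Demailly (1992). The passage from entire functions to weights uses the isometry of Bargmann (1961).

**PROPOSITION A.3.** *Let $L$ be large, $0<\sigma\le\sigma_0$ and $\bar U=\min\{U(L,\sigma),L\}$. There is a real function $\psi$ such that, for all $y\in S$,*
$$|\boldsymbol E_y\psi-1/y|\le KL^5e^{-\bar U},\qquad
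\boldsymbol E_y\psi^2\le K\left(1+L^6e^{-C^2/(4\sigma^2)}+L^{17}e^{L-2\bar U}\right).$$

PROOF OF PROPOSITION A.3. *Step 1: an entire function that is small on $S$.* Put $\tau=\max(\sigma,1/L)$ and $r=L^{-3}$. The convex function $d^2/(2\tau^2)$ is admissible for $(L,\tau)$. Hence $U(L,\tau)\ge C^2L^2/2\ge L$ if $\tau=1/L$, and $U(L,\tau)\ge\bar U$ in all cases. Choose $u$ admissible for $(L,\tau)$ with $u(0)\ge\bar U-1$. Replacing it by its positive part, we may assume $u\ge0$.

Apply the extension theorem with $\varphi=2(1-3/L)u$, noting that $\varphi(0)/2\ge\bar U-4$. The mean value inequality for $|F|^2$ on $\Delta(z,r)$ gives
$$|F(z)|\le KL^3(1+|z|)^2\exp\Big\{-\bar U+(1-3/L)\sup_{\Delta(z,r)}u\Big\}.$$
Let $H(z)=F(z)\{\sin(z/L)/(z/L)\}^2$, so that $H(0)=1$. Since $|\sin w/w|\le2e^{|\mathrm{Im}\,w|}/(1+|w|)$ and $|\mathrm{Im}\,z|\le d(z)$,
$$|H(z)|\le KL^5\exp\Big\{-\bar U+2d(z)/L+(1-3/L)\sup_{\Delta(z,r)}u\Big\}. \tag{A.3}$$

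For $y\in S$, the disc $\Delta(y,L^{-1/2})$ has a radius contained in $S$. On this disc $u\le L$, because $\tau\ge1/L$. Proposition A.1 gives $u\le(4/\pi)L^{-1/4}\le1$ on $\Delta(y,r)$. Thus
$$|H(y)|\le KL^5e^{-\bar U},\qquad y\in S. \tag{A.4}$$

For any $z$ and $z'\in\Delta(z,2r)$, we have
$$\sup_{\Delta(z',r)}u\le\frac L2+\frac{(d(z)+3r)^2}{2\tau^2}\le\frac L2+\Big(1+\frac1L\Big)\frac{d(z)^2}{2\tau^2}+1,
\qquad \frac{2d(z')}L\le\frac{d(z)^2}{2L\tau^2}+2.$$
Now $(1-3/L)(1+1/L)+1/L\le1-1/L$ and $\tau\ge\sigma$. Hence (A.3) implies
$$\sup_{\Delta(z,2r)}|H|\le KL^5e^{L/2-\bar U}Q(z),\qquad Q(z)=\exp\Big\{\Big(1-\frac1L\Big)\frac{d(z)^2}{2\sigma^2}\Big\}. \tag{A.5}$$

*Step 2: approximation of the reciprocal.* The function $g(z)=(1-H(z))/z$ is entire. By (A.4), it is within $KL^5e^{-\bar U}$ of $1/y$ on $S$. We use (A.5) directly when $|z|\ge r$, and together with the maximum principle on $\Delta(0,r)$ otherwise. This gives
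$$|g(z)|\le2/C+L^3\mathbf 1_{\{|z|<C/2\}}+KL^8e^{L/2-\bar U}Q(z). \tag{A.6}$$

*Step 3: the weights.* Define $\psi(s)=\mathrm{Re}\,\boldsymbol Eg(s+i\sigma\xi)$ for real $s$. Fix $y\in S$ and write $g(y+\sigma w)=\sum_ja_jw^j$. Since $d(y+\sigma w)\le\sigma|w|$, (A.6) and Cauchy's estimates show that $\sum_j|a_j||w|^j=O(e^{b|w|^2/2})$ for some $b<1$. The expectation therefore exists and may be taken term by term:
$$\psi(y+\sigma s)=\mathrm{Re}\sum_ja_j\mathrm{He}_j(s),\qquad \mathrm{He}_j(s)=\boldsymbol E(s+i\xi)^j.$$
The $\mathrm{He}_j$ are the Hermite polynomials, orthogonal under the standard normal law with squared norms $j!$. Consequently $\boldsymbol E_y\psi=\mathrm{Re}\,g(y)$, and
$$\boldsymbol E_y\psi^2\le\sum_jj!\,|a_j|^2=\frac1\pi\int|g(y+\sigma w)|^2e^{-|w|^2}dA(w).$$
Insert (A.6). The set $\{|y+\sigma w|<C/2\}$ lies in $\{|w|>C/(2\sigma)\}$, whose mass under $\pi^{-1}e^{-|w|^2}dA$ is $e^{-C^2/(4\sigma^2)}$. The integral of $Q(y+\sigma w)^2$ under this measure is at most $L$. This proves the second moment bound. □

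**PROPOSITION A.4.** *Suppose that $|\boldsymbol E_y\psi-1/y|\le\epsilon$ and $\boldsymbol E_y\psi^2\le M$ on $S$, where $M\ge1$. Let $n\ge3$ and $\delta=\sqrt{M\log n/(nh)}$, and compute* (2.1) *with $\psi$ truncated at $\pm M/\delta$. Then, for every law in $\mathcal P$,*
$$\boldsymbol P\{\|\hat m-m\|>K(h^\beta+\epsilon+\delta)\}\le K/n.$$

PROOF OF PROPOSITION A.4. Because $\hat m$ is clipped, we may assume that $\epsilon+\delta$ is below any prescribed positive constant. In particular $\delta\le1$, and so $J\le n$. Put
$$A_I=\frac1{h\mu_Y}\int_I\mathbf r\mathbf r^{\top}f_X\,dx,\qquad b_I=\frac1{h\mu_Y}\int_I\mathbf r\,mf_X\,dx.$$
By B2 and $C\le\mu_Y\le B$, the eigenvalues of $A_I$ lie in $[1/K,K]$. Truncation changes $\boldsymbol E_y\psi$ by at most $\delta$. The density $mf_X/\mu_Y$ of the observed covariate is bounded by $K$. Hence (1.1) gives $\boldsymbol E\hat b_I=b_I$ and $|\boldsymbol E\hat A_I-A_I|\le K(\epsilon+\delta)$.

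Each entry of $\hat A_I$ or $\hat b_I$ is a sum of $n$ independent terms. These are bounded by $M/(\delta nh)=\delta/\log n$, and their total variance is at most $K\delta^2/\log n$. By Bernstein's inequality and a union bound, all entries on all cells are within $K\delta$ of their means, with probability at least $1-K/n$. On this event $|\hat A_I^{-1}|\le K$.

Let $\mathbf r^{\top}c_I$ be the Taylor polynomial of $m$ of degree $p$ at $x_I$. Then $|c_I|\le K$ and $|m-\mathbf r^{\top}c_I|\le Kh^\beta$ on $I$, so $|b_I-A_Ic_I|\le Kh^\beta$. The result follows from
$$|\hat A_I^{-1}\hat b_I-c_I|\le K|\hat b_I-\hat A_Ic_I|\le K(h^\beta+\epsilon+\delta).\qquad\square$$

### A.3 *Least favourable distributions*

In this subsection $L$ is large, $0<\sigma\le\sigma_0$, and
$$N=e^L,\qquad\epsilon=L^{-1}e^{-\Phi(L,\sigma)}.$$
For a measure $\nu$ on $S$, put $\theta(\nu)=\int y^{-1}d\nu$. Let $\mathcal H^2(q_0,q_1)=\int(\sqrt{q_0}-\sqrt{q_1})^2$ be the squared Hellinger distance.

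**PROPOSITION A.5.** *No continuous, compactly supported function $\psi$ satisfies both $|\boldsymbol E_y\psi-1/y|\le\epsilon$ and $\boldsymbol E_y\psi^2\le N\epsilon^2$ for all $y\in S$.*

PROOF OF PROPOSITION A.5. Suppose that $\psi$ does. The function $g=\psi*\phi$ is entire, and
$$g(y+\sigma w)=\boldsymbol E[\psi(y+\sigma\xi)e^{w\xi-w^2/2}],\qquad \boldsymbol E|e^{w\xi-w^2/2}|^2=e^{|w|^2}.$$
Take for $y$ the point of $S$ nearest to $z$. The Cauchy–Schwarz inequality gives
$$|g(z)|\le\epsilon\exp\{L/2+d(z)^2/(2\sigma^2)\}.$$
At $z=C$, this and the bias bound imply $1\le2C\epsilon e^{L/2}$. For large $L$ it follows that $\Phi<L/2$, and hence $\Phi=U$.

Consider the entire function $R(z)=(g(z)-1/z)\sin(z/\sqrt L)$. It satisfies $|R(0)|=L^{-1/2}$ and $|R|\le\epsilon$ on $S$. Everywhere,
$$|R(z)|\le(|g(z)|+1)e^{d(z)/\sqrt L}\le(1+2C)\,\epsilon\exp\Big\{\frac L2+\frac{d(z)^2}{2\sigma^2}+\frac{d(z)}{\sqrt L}\Big\}.$$
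Since $d/\sqrt L\le\sigma_0^2/2+d^2/(2L\sigma^2)$, the function $(1+K/L)^{-1}\log|R/\epsilon|$ is admissible for a suitable $K$. Evaluating it at zero gives
$$\Phi+\tfrac12\log L\le(1+K/L)U\le\Phi+K/2,$$
which is false for large $L$. □

The next proof is a version of the duality argument of Polyanskiy and Wu (2019), arranged so that $S$ may be unbounded.

**PROPOSITION A.6.** *There are a constant $c>0$, depending only on $S$, and probability densities $\nu_0,\nu_1$ on $S$ such that*
$$\theta(\nu_1)-\theta(\nu_0)=c\epsilon,\qquad\mathcal H^2(\nu_0*\phi,\nu_1*\phi)\le1/N.$$

PROOF OF PROPOSITION A.6. A difference of at least $c\epsilon$ suffices, since moving $\nu_1$ along the segment towards $\nu_0$ does not increase $\mathcal H^2$.

Suppose first that $\epsilon\le2N^{-1/2}/C$. Fix densities $\nu',\nu''$ on $S$ with $\theta(\nu'')>\theta(\nu')$. Put $\nu_0=(\nu'+\nu'')/2$ and $\nu_1=\nu_0+N^{-1/2}(\nu''-\nu')/2$. Then $|\nu_1-\nu_0|\le N^{-1/2}\nu_0$, and both requirements follow.

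Now let $\epsilon>2N^{-1/2}/C$. Consider pairs $(\lambda,\eta)$ of measures on $S$, where $\lambda$ is signed with total variation norm at most one, and $\eta$ is positive with mass at most one. They form a convex set, compact in the weak-* topology induced by $C_0(S)$. For continuous, compactly supported $\psi$, put
$$\Lambda(\lambda,\eta;\psi)=\int(1/y-\boldsymbol E_y\psi)\,d\lambda(y)+\frac1{N\epsilon}\int\boldsymbol E_y\psi^2\,d\eta(y).$$
This is affine and continuous in $(\lambda,\eta)$, since the integrands belong to $C_0(S)$, and it is convex in $\psi$. Under these conditions the minimax theorem of Fan (1953) gives $\max_{\lambda,\eta}\inf_\psi\Lambda=\inf_\psi\max_{\lambda,\eta}\Lambda$. The right side is at least $\epsilon$ by Proposition A.5. So some pair has $\Lambda\ge\epsilon$ for every $\psi$. By increasing $\eta$, we may take it to be a probability measure.

Write $l=\lambda*\phi$, $q=\eta*\phi>0$ and $T=\int l^2/q$. Take $\psi=N\epsilon\chi l/(2q)$, with continuous compactly supported cutoffs $0\le\chi\uparrow1$. Monotone convergence gives
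$$\theta(\lambda)-N\epsilon T/4\ge\epsilon.$$
Multiply $\lambda$ by $\epsilon/\theta(\lambda)\le1$. Since $4\epsilon(\theta(\lambda)-\epsilon)\le\theta(\lambda)^2$, the rescaled measure has $\theta(\lambda)=\epsilon$ and $T\le1/N$. By the Cauchy–Schwarz inequality, its mass $s=\int l$ satisfies $|s|\le N^{-1/2}$.

The measure $\lambda'=\lambda-s\eta$ has mass zero, and
$$\theta(\lambda')\ge\epsilon-N^{-1/2}/C\ge\epsilon/2,\qquad\int(\lambda'*\phi)^2/q=T-s^2\le1/N.$$
Its positive and negative parts have a common mass $b\in(0,1]$. Set
$$\nu_0=\frac{\eta+\lambda'_-}{1+b},\qquad\nu_1=\frac{\eta+\lambda'_+}{1+b}.$$
Then $\theta(\nu_1)-\theta(\nu_0)\ge\epsilon/4$. Bounding $\mathcal H^2$ by the chi-squared divergence gives $\mathcal H^2(\nu_0*\phi,\nu_1*\phi)\le1/((1+b)N)<1/N$.

Finally, approximate $\nu_0$ and $\nu_1$ weakly by densities on $S$. The values of $\theta$ converge, and the convolutions converge in $L^1$ by Scheffé's lemma. This gives densities with a difference of at least $\epsilon/5$ and $\mathcal H^2\le1/N$. □

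### A.4 *Proofs of the theorems*

PROOF OF THEOREM 2.1. Put $L=L_n$, which tends to infinity uniformly in $\sigma$.

*Upper bound.* Take $J=\lceil e^{\gamma_n/\beta}\rceil$, so that $h^\beta\le e^{-\gamma_n}$ and $nh\ge e^L/2$. Since $\gamma_n\le\min(\bar U,L/2)$, Proposition A.3 supplies weights with bias at most $KL^5e^{-\gamma_n}$ and second moment at most $M=KL^{17}e^{L-2\gamma_n}$. In Proposition A.4 we then have $\delta\le K(\log n)^9e^{-\gamma_n}$. Thus the band $\hat m\pm K(\log n)^9e^{-\gamma_n}$ is honest for large $n$.

*Lower bound.* Let $\nu_x$, $x\in[0,1]$, be densities on $S$. The function $f^w_{XY}(x,y)=\nu_x(y)$ is the length biased version of $f_{XY}(x,y)=\mu_Y\nu_x(y)/y$, for which
$$\frac1{\mu_Y}=\int_0^1\theta(\nu_x)\,dx,\qquad m(x)=\frac1{\theta(\nu_x)},\qquad f_X(x)=\frac{\mu_Y}{m(x)}. \tag{A.7}$$
Choose $C'$ with $C<C'<\min(B,BC)$. Fix a density $\bar\nu$ on $S$, concentrated near $C$, and $s_0\in(0,1/2]$ such that $(1-s_0)\theta(\bar\nu)\ge1/C'$. Whenever $\nu_x\ge(1-s_0)\bar\nu$ for all $x$, (A.7) gives $C\le m\le C'$, and B1 and B2 hold.

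Now put $h=e^{-\gamma_n/\beta}\le1$, so that $nh=e^L$. Let $k$ be infinitely differentiable and supported in $[-1/2,1/2]$, with $0\le k\le1$ and $k(0)=1$. Take $\nu_0,\nu_1$ from Proposition A.6, and fix $s\in(0,s_0]$ with $\sqrt s\le(1-2\alpha)/2$. Define laws $P_j$, $j=0,1$, by
$$f^w_{XY}(x,\cdot)=(1-s)\bar\nu+s\nu_0+js\,k\Big(\frac{x-1/2}h\Big)(\nu_1-\nu_0).$$
The regression curve $m_0$ of $P_0$ is constant, and that of $P_1$ satisfies
$$\frac1{m_1(x)}=\frac1{m_0}+\frac{sc}L\,h^\beta k\Big(\frac{x-1/2}h\Big).$$
The derivatives of $m_1$ of orders $1,\dots,p$ and its Hölder constant are therefore $O(1/L)$. Both laws belong to $\mathcal P$ for large $n$, and
$$m_0-m_1(1/2)\ge C^2sc\,e^{-\gamma_n}/L. \tag{A.8}$$
For both laws, $m$, $f_X$ and $G=m^2\,\mathbf{Var}^w[1/Y\mid X=x]$ are infinitely differentiable. Also $C^2\,\mathbf{Var}_{\bar\nu}[1/Y]/2\le G\le(C'/C)^2$. So conditions A3–A5 of COA hold.

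By joint convexity of $\mathcal H^2$, the squared Hellinger distance between the two laws of one observation is at most $sh\,e^{-L}=s/n$. The total variation distance between the two samples is thus at most $\sqrt s$. Under $P_0$, an honest band contains both $m_0$ and $m_1(1/2)$ at $x=1/2$ with probability at least $1-2\alpha-\sqrt s\ge(1-2\alpha)/2$. Together with (A.8), this proves the lower bound. □

PROOF OF THEOREM 2.2. Let $\mathcal D$ be the space of probability densities on $S$, which is complete under the $L^1$ distance. For $\eta\in\mathcal D$, let $P_\eta$ be the law with $\nu_x=(1-s_0)\bar\nu+s_0\eta$ for all $x$. By (A.7), it belongs to $\mathcal P$, has $X$ uniform and independent of $Y$, and has a constant regression curve $m_\eta$. Put
$$\delta_n=(\log n)^{-2}e^{-\Phi(\log n,\sigma)},\qquad e_n(\eta)=P_\eta\{|\hat m_n(x_0)-m_\eta|>\delta_n\}.$$
The constant $m_\eta$ is continuous in $\eta$, and so is the law of the sample in total variation. Hence $e_n$ is lower semicontinuous, and the sets
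$$\mathcal D_k=\{\eta:e_n(\eta)\le1/2-1/k\text{ for all }n\ge k\},\qquad k\ge3,$$
are closed. If the theorem were false, they would cover $\mathcal D$. By Baire's theorem, some $\mathcal D_k$ would contain a ball with centre $\eta^*$.

Fix $s\in(0,1)$ with $2s$ less than the radius of this ball and $\sqrt s<2/k$. Take $\nu_0,\nu_1$ from Proposition A.6 with $L=\log n$. Then $\eta_j=(1-s)\eta^*+s\nu_j$ belongs to $\mathcal D_k$ for $j=0,1$. For large $n$,
$$|m_{\eta_1}-m_{\eta_0}|\ge C^2s_0sc\,\delta_n\log n>2\delta_n,$$
while the total variation distance between the samples is at most $\sqrt s$. It follows that $e_n(\eta_0)+e_n(\eta_1)\ge1-\sqrt s>1-2/k$, a contradiction. □

PROOF OF THEOREM 3.1. By Theorem 2.1, $\log(1/W_n)=\gamma_n+O(\log\log n)$. Write $\ell=\log n$.

(a) By (3.1) and Proposition A.2, $\Phi(L,\sigma)=aL^{3/4}+O(L^{1/4})$. Thus $\gamma_n=O(\ell^{3/4})$, and expanding (2.3) gives
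$$\gamma_n=a\ell^{3/4}-\frac{3a}{4\beta}\,\gamma_n\ell^{-1/4}+O(\ell^{1/4}).$$
This first shows that $\gamma_n=a\ell^{3/4}+O(\ell^{1/2})$. Substituting this on the right gives the stated expansion.

(b) Let $g_S$ be the Green function of $\mathbb C\setminus S$ with pole at infinity, extended by zero on $S$. It is continuous and subharmonic, $g_S(z)=\log|z|+O(1)$ at infinity, and
$$g_S(0)=\log\frac{\sqrt D+\sqrt C}{\sqrt D-\sqrt C}.$$
On the circle $|z|=\sqrt{L/\log L}$, every admissible $u$ is at most $(1+o(1))L/2$, while $g_S=(1+o(1))(\log L)/2$. The maximum principle in the region between $S$ and this circle gives $U\le(1+o(1))g_S(0)L/\log L$.

Conversely, $g_S\le K+\log(1+d)\le K+\frac12\log L+d/\sqrt L$. Hence, for $b>0$,
$$b\,g_S\le b\Big(K+\frac12\log L\Big)+\frac{b^2\sigma^2}{2L}+\frac{d^2}{2\sigma^2}.$$
So $b\,g_S$ is admissible for some $b=(1-o(1))L/\log L$. We conclude that $\Phi(L,\sigma)\sim g_S(0)L/\log L$. Then $L_n\sim\ell$, and (2.3) gives the result.

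In both cases these calculations also show that $\gamma_n\sim\Phi(\ell,\sigma)$. □

PROOF OF THEOREM 3.2. By (2.3) and (3.1), $\gamma_n/\log n$ solves (3.3) with $t$ replaced by $C/(\sigma_n\sqrt{\log n})$. The right side of (3.3) is continuous on $[0,\rho_0]\times[0,\infty]$. It is nonincreasing in $\rho$, because $\Phi$ is nondecreasing in $L$. The solution is therefore unique and continuous in $t$, and Theorem 2.1 gives $W_n=n^{-\rho+o(1)}$.

The value $\rho=0$ solves (3.3) exactly when $V(t)=0$. Since $1-\rho_0/\beta=2\rho_0$, the value $\rho_0$ solves it exactly when $V(t/\sqrt{2\rho_0})\ge1/2$. This proves the two equivalences.

Suppose that $t>t_*\sqrt{2\rho_0}$, and take $L=2\rho_0\log n$. As $V$ is strictly increasing, there is $b>0$ such that $\bar U\ge(1/2+b)L$ for large $n$. Also $C^2/\sigma_n^2\ge t_*^2L$ for large $n$. The weights of Proposition A.3 then have bias $o(n^{-\rho_0})$ and bounded second moment. Proposition A.4 with $J=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$ completes the proof. □

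*Remark A.1.* Let $S=[C,\infty)$, with $\sigma$ fixed and $L$ large. Put $\zeta=(z-C)/(\sigma\sqrt L)$ and $q(z)^2=\zeta(\zeta+2)/2$. The function
$$H(z)=\frac{\cos\{(L-3)q(z)\}}{\cos\{(L-3)q(0)\}}$$
is entire. As $q(0)$ is imaginary, $|H|\le2\exp\{(1-3/L)(u-u(0))\}$ with $u=Lv_1(\zeta)$. Thus (A.3) holds with $\bar U$ replaced by $u(0)\sim\sqrt{C/\sigma}\,L^{3/4}$, and the rest of that proof gives explicit weights. With $L=\log n-(\log n)^{4/5}$ and $J=\lceil ne^{-L}\rceil$, Proposition A.4 yields honest bands of width $\exp\{-(1+o(1))\sqrt{C/\sigma}\,(\log n)^{3/4}\}$.
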